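# THE PRICE OF SAFETY IN CONTEXTUAL PRICING: TIGHT REGRET FROM LONG-RUN TO PER-ROUND COVERAGE UNDER ARBITRARY CONTEXTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A seller posts one price to $n$ consumers, commits inventory before seeing demand, and must keep the stockout rate below $\alpha$. Online conformal methods enforce such a target on any context sequence. We determine the least regret at which this can be done. Valuations are linear in the contexts plus bounded i.i.d. noise of unknown law, atoms allowed. Every purchase decision is observed, and contexts are arbitrary. The benchmark is a clairvoyant who may randomise, meets the target in every round, and sets prices at a resolution inverse polynomial in $T$. Let $V\ge1$ bound the expected total amount by which the per-round stockout probabilities exceed $\alpha$. Among policies whose realised stockout rate never exceeds $\alpha$, the minimax regret is, up to logarithmic factors,

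$$T^{5/7}+\min\{T^{3/4},\,T/\sqrt V\}.$$

The upper bound holds for any fixed $n$, dimension, target and bounded costs. The lower bound holds with four consumers, two suppliers, deterministic scalar contexts and any $\alpha\le0.3$. Without the target the rate is $T^{2/3}$. Long-run coverage therefore raises the exponent to $5/7$, and per-round coverage raises it to $3/4$. The safe algorithms are statistically optimal but are not claimed to be computationally efficient.

## 1 INTRODUCTION

An online conformal layer holds a failure rate below a target in whatever order the contexts arrive. When the layer controls a business decision, one also wants to know how much profit it costs. Anonymous (2026) raised this question for joint pricing and inventory, where failure means a stockout. Their algorithm CP-CPA has deterministic coverage and regret $\widetilde O(T^{2/3})$ plus the cost of its safety inventory, which suggests that safety is asymptotically free. That regret analysis needs i.i.d. contexts and a budget on how often prices fall next to atoms. When the target binds, it gives no sublinear bound against a safe clairvoyant. The question thus remains open in the situation that motivates conformal calibration: a binding target and drifting contexts.

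**Problem and algorithm.** We keep their market, allow arbitrary contexts, and compete with a safe clairvoyant (§3). Our algorithm CWP (Certify-and-Witness Pricing, §4) certifies quantiles of the demand curve wherever doing so is cheap. It shows that few regions are expensive to certify, and covers them by randomising over a short list of prices.

**Why safety changes the exponent.** Without a target, a small markdown never loses demand, so looking just below the intended price is cheap. With a target, extra demand causes stockouts, and the best prices can be narrow peaks with walls on both sides. Two consumers can pin the price to these peaks while drift carries two others across $1/\varepsilon$ unseen demand steps of size $\varepsilon$.

Monotone demand has bounded variation, so $m$ peaks have walls of depth about $1/m$. The seller can leave the peaks to inspect the steps, at total cost $\varepsilon^{-3}/m$. It can instead stay and solve one $m$-armed bandit per step, at total cost $m\varepsilon^{-2}$. The worst case is $m=\varepsilon^{-1/2}$, and $\varepsilon^{-5/2}=\varepsilon T$ gives $T^{5/7}$. Per-round coverage forces inspection before a step is reached. One peak then costs $\varepsilon^{-3}$, which gives $T^{3/4}$.

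**Contributions.** The following hold in the model of §3.

1. **Upper bounds** (Theorem 1). With a realised stockout rate of at most $\alpha$ at all times, CWP attains regret $\widetilde O(T^{5/7})$. A strict variant is also safe in every round with high probability and has regret $\widetilde O(T^{3/4})$.
2. **Matching lower bounds** (Theorem 2). For four consumers, a fixed cost vector and $\alpha\le0.3$, both rates are optimal, as is the whole trade-off between them (Corollary 1). This holds even if the valuation parameter and all future contexts are known.
3. **The unconstrained rate** (Theorem 3). Without the target, regret $\widetilde O(T^{2/3})$ is attainable in the same model. The larger exponents are therefore caused by safety.

## 2 RELATED WORK

**Contextual dynamic pricing.** For one consumer, $\Omega(T^{2/3})$ regret is unavoidable (Kleinberg & Leighton, 2003). Xu & Wang (2022) obtain $\widetilde O(T^{3/4})$ for agnostic noise and arbitrary contexts. The rate $\widetilde O(T^{2/3})$ is known for Lipschitz noise (Tullii et al., 2024) and for agnostic noise with well-conditioned i.i.d. contexts (Xu & Wang, 2026). Theorem 3 combines the on-demand exploration of the former with an iterated form of the latter's redirect rule.

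**Inventory and coverage.** Z. Han et al. (2026) and Zhang et al. (2026) study pricing with inventory and censored sales, without a stockout target. Long-run coverage on arbitrary sequences goes back to Gibbs & Candès (2021). Liang et al. (2026) study per-round coverage error under drift, and Gui et al. (2026) quantify the cost of enforcing long-run coverage. Both concern prediction sets, whereas here the decision also determines what is observed.

**Techniques.** Restricting a benchmark to bounded densities follows Krishnamurthy et al. (2020). Our certifiers combine ellipsoidal contextual search (Cohen et al., 2020), the predict-or-ask interface of Li et al. (2008), and the selection rule of Lepski (1991). Our forecaster is a defensive forecaster (Vovk et al., 2005). Paying for exploration with squared prediction error follows Foster & Rakhlin (2020). Monotone orderings are known to raise regret exponents in auctions (Y. Han et al., 2020) and in continuum bandits (Chen, 2021).

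## 3 PROBLEM SETUP

**Protocol.** In round $t\le T$ the seller sees contexts $x_{t,1},\dots,x_{t,n}\in\mathbb R^d$. It chooses a *lottery* $\mu_t$, which is a distribution over prices $p\in[0,1]$ and inventories $K\in\{0,\dots,n\}$, and draws $(p_t,K_t)$ from it. Consumer $j$ has valuation $v_{t,j}=\langle x_{t,j},\theta^\star\rangle+\xi_{t,j}$. The seller observes each $o_{t,j}=\mathbf 1\{p_t\le v_{t,j}\}$. Demand is $N_t=\sum_jo_{t,j}$, a stockout is $\mathrm{err}_t=\mathbf 1\{N_t>K_t\}$, and profit is

$$\sum_{k\le\min(N_t,K_t)}(p_t-c_k)-\sum_{k\le K_t}\gamma_k .$$

Put $S(w)=\mathbb P(\xi\ge w)$ and $q_{t,j}(p)=S(p-\langle x_{t,j},\theta^\star\rangle)$. For purchase probabilities $q\in[0,1]^n$, let $\Pi(p,K;q)$ be the expected profit and $\beta(K;q)$ the stockout probability. Write $\Pi_t(\mu)$ and $\beta_t(\mu)$ for their averages under $\mu$ with $q=q_t(p)$, and set $\beta_t=\beta_t(\mu_t)$.

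**Objective.** Fix a target $\alpha\in(0,1)$ and a resolution $\rho\in(0,T^{-3}]$. Define

$$\mathrm{OPT}_t=\sup\{\Pi_t(\mu):\ \beta_t(\mu)\le\alpha,\ \text{the price has density at most }1/\rho\},$$

$$R_T=\mathbb E\sum_t\big(\mathrm{OPT}_t-\Pi_t(\mu_t)\big),\qquad V_T=\mathbb E\sum_t(\beta_t-\alpha)_+ .$$

We call $V_T$ the *excess risk*. A policy is *covering* if $\sum_{s\le t}\mathrm{err}_s\le\alpha t$ for all $t$ on every sample path.

The density bound applies only to the benchmark. If $S$ is $L$-Lipschitz, removing it changes $\mathrm{OPT}_t$ by $O(n^2L\rho/\alpha)$: spread each price over an interval of length $\rho$ and apply Lemma A.1.

**Assumption 1** (Agnostic noise). *The $\xi_{t,j}$ are i.i.d. and independent of the past and of the current contexts. Valuations lie in $[0,1]$.*

**Assumption 2** (Arbitrary contexts). *Contexts may depend on the past. They satisfy $\|x_{t,j}\|\le1$, and $\|\theta^\star\|\le R$ for a known $R\ge1$.*

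**Assumption 3** (Supply). *The unit costs $c_1\le\dots\le c_n$ and holding costs $\gamma_k$ are known and lie in $[0,1]$. Inventory is perishable.*

Let $H=\log(T/\rho)$. The notation $\widetilde O$ hides polynomial factors in $n,d,R,1/\alpha,H$. We assume that $T$ exceeds a large polynomial in these quantities, since otherwise always stocking $n$ units meets our upper bounds.

## 4 THE CWP ALGORITHM

The input is a power of two $\varepsilon\in[T^{-1/3},\alpha/(6n)]$. Set $\zeta=\rho T^{-3}$ and $h=1/\lceil T^6/\rho\rceil$. After seeing the contexts, draw $U_t$ uniformly from $[0,h)$. The round's *grid* is $U_t+h\mathbb Z$. We drop the index $t$ below.

### 4.1 Certified envelopes

Keep a *certifier* for each scale $\delta\in\{\varepsilon,2\varepsilon,\dots,1/8\}$ and level $\tau\in\delta\mathbb Z\cap(\delta,1-\delta)$. Shown consumer $j$'s context, certifier $(\tau,\delta)$ does one of two things. It either *requests* that consumer's purchase indicator at a grid price $r$, or outputs a number $z$ with the claim

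$$q_j(p)\ge\tau-\delta\ \text{ for }p<z-\zeta,\qquad q_j(p)\le\tau+\delta\ \text{ for }p>z+\zeta.\tag{1}$$

Requests may be ignored. Appendix A.2 constructs certifiers that accept only $\widetilde O(\delta^{-2})$ answers each.

Let $q_j^-$ and $q_j^+$ be the tightest bounds in $[0,1]$ implied by the current claims. Both are set to $1$ for $p<0$ and to $0$ for $p>1$, and both are non-increasing. If they ever cross, which requires a false claim, stock $n$ units in all remaining rounds.

Some requests are answered for free, without posting a price. Answer $1$ if $q_j^-(r)\ge\tau+\delta$, and answer $0$ if $q_j^+(r)\le\tau-\delta$. Recompute all outputs and repeat until no free answer applies. Every remaining request then satisfies

$$r\in[0,1],\qquad q_j^-(r)<\tau+\delta,\qquad q_j^+(r)>\tau-\delta.\tag{2}$$

A grid price in $[0,1]$ is *retained* if it is farther than $\zeta$ from every output.

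### 4.2 Flat and steep regions

The forecaster of Appendix A.3 supplies non-increasing estimates $\widehat q_j(\cdot)$. Let $\bar q_j$ be $\widehat q_j$ clipped to $[q_j^-,q_j^+]$. It is also non-increasing.

Suppose a retained price $p$ has $q_j^+(p)-q_j^-(p)>8\varepsilon$. Take the scale with $4\delta<q_j^+(p)-q_j^-(p)\le8\delta$, and the least $\tau\in\delta\mathbb Z$ with

$$q_j^-(p)<\tau-\delta,\qquad\tau+\delta<q_j^+(p).\tag{3}$$

Give $p$ the *label* $(j,\tau,\delta)$. An output of certifier $(\tau,\delta)$ would contradict (3), so this certifier has a request for consumer $j$.

The prices with a given label form its *class*. Its *hull* $I=[l,u]$ is the smallest interval containing the class and the request. Define

$$\mathrm{var}(I)=u-l+\|\bar q(l)-\bar q(u)\|_1 .$$

The label is *flat* if $\mathrm{var}(I)\le\delta/\sqrt\varepsilon$, and *steep* otherwise. Split each steep class into *cells* according to the value of $\lfloor\bar q_j(p)/\varepsilon\rfloor$.

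### 4.3 Pricing and inventory layer

For a retained price $p$, let $b(p)$ be the largest scale among its flat labels, and let $r(p)$ be the request of one such label. If it has no flat label, put $b(p)=0$ and $r(p)=p$. To *execute* $(p,K)$, stock $K$ units and toss a fair coin. On heads post $p$. On tails post $r(p)$ and answer that request, if there is one.

For a lottery $\mu$ on retained prices, let $\bar\Pi(\mu)$ and $\bar\beta(\mu)$ be the profit and stockout probability of its execution, computed with $\bar q$. Write $\mu(p)$ for the mass of price $p$, and $\mu(f)$ for the mean of a function of the price. With the constant $C_0=O(n^2/\alpha)$ of Lemma A.8, define

$$\mathcal M=\{\mu:\bar\beta(\mu)\le\alpha-3n\varepsilon\},\qquad F(\mu)=\bar\Pi(\mu)+C_0\,\mu(b)/\sqrt\varepsilon,\qquad F^\star=\max_{\mathcal M}F .$$

The *affordable mass* of $p$ is

$$a(p)=\max\{\mu(p):\ \mu\in\mathcal M,\ F(\mu)\ge F^\star-\varepsilon\}.$$

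Let $\mu_p$ attain it. For each cell and each $i=0,\dots,\lceil\log_2T\rceil$, the *witnesses* are the leftmost and rightmost prices of the cell with $a(p)\ge2^{-i}$, if any exist. List the lotteries $\mu_p$ of all witnesses, and add one maximiser of $F$. CWP executes the uniform mixture $\nu$ of this list.

**Strict variant.** CWP-strict uses only §4.1 and §4.4. If a request remains, it posts that price, stocks $n$ units and answers the request. Otherwise it maximises profit over lotteries on retained prices, subject to stockout probability at most $\alpha$, computing both with $q^+$.

### 4.4 Coverage layer

Both algorithms replace $K_t$ by $n$ whenever $1+\sum_{s<t}\mathrm{err}_s>\alpha t$. This *override* does not affect the purchase indicators.

## 5 THEORETICAL ANALYSIS

### 5.1 Upper bounds

**Theorem 1** (Regret of CWP). *Under Assumptions 1 to 3, both algorithms are covering, and the following hold.*

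*(a) CWP has $R_T=\widetilde O(\varepsilon T+\varepsilon^{-5/2})$ and $V_T=\widetilde O(\varepsilon^{-2})$. In particular, $\varepsilon\asymp T^{-2/7}$ gives $R_T=\widetilde O(T^{5/7})$.*

*(b) CWP-strict with $\varepsilon\asymp T^{-1/4}$ has $R_T=\widetilde O(T^{3/4})$. With probability at least $1-1/T$ it satisfies $\beta_t\le\alpha$ for all $t$, so $V_T\le1$.*

**Proof sketch.** Scale $\delta$ accepts $\widetilde O(\delta^{-3})$ answers, and a flat request costs about $\delta/\sqrt\varepsilon$. Flat labels therefore cost $\widetilde O(\varepsilon^{-5/2})$ in total. Steep hulls use up the bounded variation of $\bar q$, so there are only $\widetilde O(\varepsilon^{-1/2})$ cells. By monotonicity, the error at any useful price in a cell is controlled by the errors at two witnesses. The forecaster's squared error pays for these, again at total cost $\widetilde O(\varepsilon^{-5/2})$. Appendix A gives the proof.

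### 5.2 Lower bounds

**Theorem 2** (The price of safety). *Let $n=4$, $d=1$, $\theta^\star=1$ and $\alpha\in(0,0.3]$. There is a fixed cost vector, and a constant $c>0$ depending only on $\alpha$, such that the following hold for large $T$ and every $\rho\le T^{-3}$.*

*(a) A policy with $\mathbb E\sum_t\mathrm{err}_t\le\alpha T+o(T^{5/7})$ uniformly over instances has $R_T\ge cT^{5/7}$ on some instance.*

*(b) Let $1\le V\le T^{4/7}$. A policy with $V_T\le V$ on all instances has $R_T\ge c\min\{T^{3/4},T/\sqrt V\}$ on some instance.*

*In both cases the contexts are deterministic, monotone in time, and may be revealed in advance.*

**Proof sketch.** Stocking one unit is risky, and the clairvoyant mixes it with selling nothing. The Lagrangian of this action increases in the purchase probabilities of two consumers and decreases in those of the other two. Interleaving their demand steps creates the peaks of §1. All ordinary peaks have the same Lagrangian value, so moving stockouts between rounds cannot offset the regret. Appendix B gives the proof.

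**Corollary 1** (How the bounds meet). *Take the parameters of Theorem 2 and $\rho=T^{-A}$ for a fixed $A\ge3$. For $1\le V\le T$, the minimax regret of covering policies with $V_T\le V$ is $\widetilde\Theta\big(T^{5/7}+\min\{T^{3/4},T/\sqrt V\}\big)$.*

*Proof.* For $V\le\sqrt T$ use Theorem 1(b). Otherwise use Theorem 1(a) with the smallest $\varepsilon\ge T^{-2/7}$ whose excess-risk bound is at most $V$. This $\varepsilon$ is $\widetilde O(T^{-2/7}+V^{-1/2})$. Theorem 2 gives the lower bound, with part (a) sufficing when $V>T^{4/7}$. ∎

### 5.3 Pricing without a target

**Theorem 3** (Unconstrained regret). *Under Assumptions 1 to 3, some policy has regret $\widetilde O(T^{2/3})$ against $\sum_t\sup_{p,K}\Pi(p,K;q_t(p))$.*

The proof is in Appendix C. It needs no jump budget and no restriction on the benchmark's prices.

## 6 CONCLUSION

With arbitrary contexts and agnostic noise, a stockout target makes learning polynomially harder. Enforcing it in the long run is polynomially cheaper than enforcing it in every round. Corollary 1 gives the exchange rate between regret and excess risk.

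**Limitations and outlook.** The lower bounds use drifting contexts, closely spaced atoms, an unprofitable backup supplier and a randomising benchmark. They make no claim about i.i.d. contexts or about noise with a fixed Lipschitz constant. The upper bounds use individual purchase indicators, and CWP maintains exponentially many weights. An efficient algorithm with regret $\widetilde O(T^{5/7})$ remains open.

# A PROOF OF THEOREM 1

## A.1 Supporting lemmas

**Lemma A.1** (Coupling and repair). *The function $\beta(K;q)$ is non-decreasing in $q$, and*

$$|\beta(K;q)-\beta(K;q')|\le\|q-q'\|_1,\qquad|\Pi(p,K;q)-\Pi(p',K;q')|\le n|p-p'|+\|q-q'\|_1 .$$

*If a lottery has stockout probability at most $a+e$, with $a>0$ and $e\ge0$, then a lottery with the same price law has stockout probability at most $a$ and loses at most $3ne/a$ in profit.*

*Proof.* Couple the purchase indicators through common uniform variables. Changing one indicator changes profit by at most $1$. For the last claim, replace $K$ by $n$ with probability $\min\{1,e/a\}$. This works because $(1-e/a)(a+e)\le a$ and profits lie in $[-2n,n]$. ∎

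**Lemma A.2** (Rounding). *In every round some lottery $\tilde\mu$ on retained prices has $\Pi_t(\tilde\mu)\ge\mathrm{OPT}_t-1/T$ and $\beta_t(\tilde\mu)\le\alpha+1/T$.*

*Proof.* Take a benchmark lottery within $T^{-2}$ of the supremum. Move each price in $[ih,(i+1)h)$ to the grid point in that interval. Each interval has mass at most $h/\rho$, and $q_j$ has total variation at most $1$. So $q_j$ changes by at most $h/\rho$ on average. There are at most $2n/\varepsilon$ outputs, so the grid points that are not retained have mass at most $(2n/\varepsilon)(2\zeta+h)/\rho\le T^{-2}$. Move this mass to any retained price and apply Lemma A.1. ∎

**Lemma A.3** (Override). *The override makes a policy covering and does not increase any $\beta_t$. If the policy has excess risk $V$ before overriding, the expected number of overrides is at most $(1+V+\sqrt T)/\alpha$.*

*Proof.* An overridden round has no stockout, so coverage follows by induction. Let $t$ be the last override and $O$ the number of overrides. Then $\alpha t<1+\sum_{s\le t}\mathrm{err}_s$, and hence

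$$\alpha O<1+\sum_{s\le t\text{ not overridden}}(\mathrm{err}_s-\alpha).$$

Write $\mathrm{err}_s-\alpha=(\mathrm{err}_s-\beta_s)+(\beta_s-\alpha)$. The first terms are martingale differences, and the expected maximum of their partial sums is at most $\sqrt T$ by Doob's inequality. The second terms contribute at most $V$ in expectation. ∎

## A.2 Certifiers

Put $d'=d+1$ and $D=256d'$. A *search* has an unknown target $\phi^\star\in\mathbb R^{d'}$ with $\|\phi^\star\|\le R':=2R+1$. Its parameters are a margin $\lambda\in[1/T,1]$ and a tolerance $g\in[\rho T^{-6},4]$. Set

$$\eta=\frac{\lambda}{384d'H},\qquad\kappa=\frac{\eta\lambda}2,\qquad\chi=\frac\kappa{8d'}.$$

The state starts at $\phi=0$ and $A=I/(4R'^2)$. Given $x$, let $y=(x,1)$. The search guesses $\langle y,\phi\rangle$, with error $e=\langle y,\phi^\star-\phi\rangle$. The guess is *settled* if $\sigma:=\sqrt{y^\top A^{-1}y}\le Dg$. An unsettled guess may receive a response $Y\in[-1,1]$, after which

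$$\phi\leftarrow\phi+\eta YA^{-1}y/\sigma,\qquad A\leftarrow(1-\chi)(A+\kappa yy^\top/\sigma^2).$$

Call a response *valid* if $e\,\mathbb E[Y\mid\text{past}]\ge\lambda(|e|-g)$.

**Lemma A.4** (Search). *A search receives $\widetilde O(\lambda^{-2})$ responses, whatever their values. With probability at least $1-T^{-3}$, every settled guess preceded only by valid responses has $|e|\le Dg$.*

*Proof.* Each update raises $\log\det A$ by $\log(1+\kappa)+d'\log(1-\chi)\ge\kappa/4$. The new trace is at most $(1-\chi)(\operatorname{tr}A+2\kappa/(Dg)^2)$, so $\operatorname{tr}A\le d'/g^2$ always. There are therefore at most $(4d'/\kappa)\log(4R'^2/g^2)=\widetilde O(\lambda^{-2})$ updates.

Let $\Phi=(\phi-\phi^\star)^\top A(\phi-\phi^\star)$, which starts at or below $1/4$. Let $s=e/\sigma$, so that $s^2\le\Phi$. An update gives

$$\Phi'=(1-\chi)\big[\Phi-2\eta Ys+\eta^2Y^2+\kappa(s-\eta Y)^2\big]\le(1-\chi)(\Phi+X),$$

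where $X=-2\eta Ys+2\kappa s^2+3\eta^2$. If $\Phi\le1$ and the response is valid, then $|s|\ge s^2$ and $g/\sigma<1/D$. Hence

$$\mathbb E[X\mid\text{past}]\le-\eta\lambda s^2+2\eta\lambda/D+3\eta^2\le-\eta\lambda s^2+\chi/4 .$$

The range of $X$ has length at most $4\eta|s|$. With $b=\lambda/(2\eta)=192d'H$, Hoeffding's lemma gives $\mathbb E[e^{bX}\mid\text{past}]\le e^{b\chi/4}$.

Let $M_k$ be the expectation of $e^{b\Phi_k}$ restricted to the event that the first $k$ responses occur, are valid, and each start from $\Phi\le1$. Jensen's inequality gives $M_{k+1}\le M_k^{1-\chi}e^{b\chi/4}$, so $M_k\le e^{b/4}$. Thus $\Phi$ first exceeds $1$ at update $k$, after valid responses only, with probability at most $e^{-3b/4}$. Take a union bound over $k\le T^3$. While $\Phi\le1$, a settled guess has $|e|\le\sigma\le Dg$. ∎

For $s\in(0,1)$ let $w(s)=\sup\{w:S(w)\ge s\}$. Since $S$ is left-continuous, $S(w)\ge s$ exactly when $w\le w(s)$. All values $w(s)$ lie in an interval of length $1$ inside $[-R,R+1]$.

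**Construction of certifier $(\tau,\delta)$.** Let $J$ be the least odd integer above $32D\log(1+2/\zeta)$. Put $\lambda=\delta/J$, $g_0=2h/\lambda$, and $\tau_i=\tau-\delta+(2i-1)\lambda$ for $i=1,\dots,J$. For each $i$ and each $g\in\{g_0,2g_0,4g_0,\dots\}\cap(0,4]$, run a search with target $(\theta^\star,w(\tau_i))$.

If some search is unsettled on $x$, request the grid price nearest to the guess of the first such search. An answer $o$ is passed to that search as $Y=o-\tau_i$.

Otherwise consider, for each $i$, the intervals of radius $Dg$ around the guesses. Take the smallest $g$ for which the intervals of all tolerances at least $g$ have a common point, and let $z_i$ be such a point. Output the median $z$ of $z_1,\dots,z_J$.

**Lemma A.5** (Certifiers). *Each certifier accepts $\widetilde O(\delta^{-2})$ answers. With probability at least $1-T^{-2}$, all claims (1) ever made are true.*

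*Proof.* The count follows from Lemma A.4. Put $u=\langle x,\theta^\star\rangle$ and $g_i=w(\tau_i-\lambda)-w(\tau_i+\lambda)$, so that $\sum_{i\ge1}g_i\le1$.

*Responses are valid when $g\ge g_i+g_0$.* A real answer has mean response $q(r)-\tau_i$, and $r$ is within $h$ of the guess. There are three cases.

- If $|e|>g_i+h$, the mean has the sign of $e$ and magnitude at least $\lambda$.
- If $h<|e|\le g_i+h$, then $e\,\mathbb EY\ge0\ge\lambda(|e|-g)$.
- If $|e|\le h$, then $e\,\mathbb EY\ge-h\ge\lambda(|e|-g)$.

A free answer based on true claims gives a response with the same sign as the real mean and at least its magnitude. The same three cases apply to it.

*Outputs are correct while these searches are accurate.* The least valid tolerance is at most $2(g_i+g_0)$. Its interval and all larger ones contain $u+w(\tau_i)$, so

$$|z_i-u-w(\tau_i)|\le4D(g_i+g_0)\le4Dg_i+\zeta/2 .$$

Call $i$ good if $4Dg_i\le\zeta/2+\min\{\sum_{1\le k<i}g_k,\sum_{k>i}g_k\}$. A good index has

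$$u+w(\tau+\delta)-\zeta\le z_i\le u+w(\tau-\delta)+\zeta .$$

An index that fails the condition for the first sum multiplies $\zeta/2+\sum_{1\le k<i}g_k$ by at least $1+1/(4D)$. This happens at most $8D\log(1+2/\zeta)$ times, and likewise for the second sum. Most indices are therefore good. The median obeys the same two bounds, which imply (1).

Until one of these searches first becomes inaccurate, all claims are true and all their responses are valid. There are at most $T$ searches, so Lemma A.4 and a union bound finish the proof. ∎

## A.3 The forecaster

**Lemma A.6** (Monotone forecasts). *There are non-increasing forecasts $\widehat q_{t,j}(\cdot)$, computed before $p_t$ is chosen, such that any policy posting grid prices satisfies*

$$\mathbb E\sum_{t,j}\big(|q_{t,j}(p_t)-\widehat q_{t,j}(p_t)|-2\varepsilon\big)_+^2=\widetilde O(1/\varepsilon).$$

*Proof.* Treat each index $j$ separately and let $h'=hT^{-3}$. Let $\mathcal F$ consist of the functions

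$$f(x,p)=\varepsilon\,\#\{1\le i<1/\varepsilon:\ p-\langle x,\theta\rangle\le w_i\},$$

where $\theta$ ranges over an $h'/2$-net of the radius-$R$ ball and each $w_i$ over an $h'/2$-net of $[-R,R+1]$. Then $\log|\mathcal F|=\widetilde O(1/\varepsilon)$.

Let $f^\star$ approximate $\theta^\star$ and the points $w(i\varepsilon)$. Then $|f^\star-q|\le\varepsilon$ at every grid price, unless the grid comes within $h'$ of some $\langle x_{t,j},\theta^\star\rangle+w(i\varepsilon)$. The shift $U_t$ is drawn after the contexts, so this exception has probability at most $2T^{-2}$ per round.

Put $\psi(y)=\operatorname{sign}(y)(|y|-\varepsilon)_+$ and start with weights $W(f)=1$. Define $\widehat q(p)$ as the least $y\in[0,1]$ with

$$\sum_fW(f)\,\psi(f(x,p)-y)=0 .$$

The sum is continuous in $y$, non-negative at $0$, non-positive at $1$, and non-increasing in both $y$ and $p$. So $\widehat q$ exists and is non-increasing.

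After observing $o$ at $p_t$, multiply $W(f)$ by $1+\frac12\psi(f-\widehat q)(o-\widehat q)$. This preserves the total weight. With $\psi_t=\psi(f^\star-\widehat q)$ and $y_t=\frac12\psi_t(o-\widehat q)$, it follows that $\sum_t\log(1+y_t)\le\log|\mathcal F|$.

Outside exceptional rounds, $\psi_t(q-\widehat q)\ge\psi_t^2$ and $|q-\widehat q|\le|\psi_t|+2\varepsilon$. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, the conditional mean of $\log(1+y_t)$ is at least $\psi_t^2/4$. Sum over $t$. Exceptional rounds contribute $O(1)$ in expectation. ∎

## A.4 One round of CWP

Fix a round in which all claims are true, and ignore the override.

**Lemma A.7** (Few cells). *The list defining $\nu$ has length $M=\widetilde O(\varepsilon^{-1/2})$.*

*Proof.* Fix $j$ and $\delta$, and write $C_\tau$ and $I_\tau$ for the non-empty classes and their hulls. By (2), (3) and monotonicity, $q_j^-<\tau+\delta$ and $q_j^+>\tau-\delta$ throughout $I_\tau$. On $C_\tau$ both envelopes lie in $(\tau-7\delta,\tau+7\delta)$.

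So if $\tau'\ge\tau+8\delta$, then $C_{\tau'}$ lies strictly left of $I_\tau$, and $C_\tau$ lies strictly right of $I_{\tau'}$. Among any 17 distinct levels, the class of the ninth separates the hulls of the first and the last. Each price therefore belongs to at most 16 hulls.

As $\bar q$ is monotone, $\sum_\tau\mathrm{var}(I_\tau)\le16(n+1)$. Hence at most $16(n+1)\sqrt\varepsilon/\delta$ labels are steep, and each has $O(\delta/\varepsilon)$ cells. Sum over $j$, $\delta$ and the witness levels. ∎

Put $e_j(p)=(|q_j(p)-\bar q_j(p)|-2\varepsilon)_+$. Let $\mathcal E_t$ be the mean of $\sum_je_j^2$ at the price posted when $\nu$ is executed.

**Lemma A.8** (One-round bound). *For a suitable $C_0=O(n^2/\alpha)$,*

$$\beta_t\le\alpha+\mathcal E_t/\varepsilon,\qquad\mathrm{OPT}_t-\Pi_t(\mu_t)\le\widetilde O\big(\varepsilon+\varepsilon^{-1/2}\nu(b)+\varepsilon^{-3/2}\mathcal E_t\big).$$

*Proof.* *Step 1 (the played lottery).* We have $|q_j-\bar q_j|\le2\varepsilon+e_j\le3\varepsilon+e_j^2/\varepsilon$. Also $\nu\in\mathcal M$ and $F(\nu)\ge F^\star-\varepsilon$ by linearity. Lemma A.1 gives the bound on $\beta_t$, together with

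$$\Pi_t(\mu_t)\ge F^\star-\varepsilon-C_0\nu(b)/\sqrt\varepsilon-3n\varepsilon-\mathcal E_t/\varepsilon.\tag{4}$$

*Step 2 (the comparator).* Let $s(p)$ be the sum of $|q_j(p)-\bar q_j(p)|$ over the consumers whose label at $p$ is steep. The envelope widths and the definition of a flat label give

$$\|q(p)-\bar q(p)\|_1\le8n\varepsilon+8nb(p)+s(p),$$

$$|p-r(p)|+\|\bar q(p)-\bar q(r(p))\|_1\le b(p)/\sqrt\varepsilon .$$

Take $\tilde\mu$ from Lemma A.2. Use Lemma A.1 to pass to its execution under $\bar q$, and then to repair it to the level $\alpha-3n\varepsilon\ge\alpha/2$. For a sufficiently large $C_0=O(n^2/\alpha)$, this yields $\mu\in\mathcal M$ with

$$\mathrm{OPT}_t\le\bar\Pi(\mu)+C_0\,\mu(\varepsilon+b/\sqrt\varepsilon+s)=F(\mu)+C_0\varepsilon+C_0\mu(s).\tag{5}$$

The right side is linear in $\mu$, and $\mathcal M$ is a simplex cut by one half-space. We may therefore assume that $\mu$ is a vertex of $\mathcal M$, which has at most two atoms.

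*Step 3 (the witnesses).* Put $\Gamma=\varepsilon+F^\star-F(\mu)$. Mixing $\mu$, with weight $\varepsilon/\Gamma$, into a maximiser of $F$ shows that $a(p)\ge\mu(p)\varepsilon/\Gamma$. Atoms with $a(p)<1/T$ thus contribute at most $2nC_0\Gamma/(\varepsilon T)\le\Gamma/2$ to $C_0\mu(s)$.

For any other atom $p$, choose a witness level with $a(p)/2\le2^{-i}\le a(p)$. Suppose consumer $j$ has a steep label at $p$, and let $p'\le p\le p''$ be the level-$i$ witnesses of its cell. The function $q_j$ is monotone, and $\bar q_j$ varies by at most $\varepsilon$ on the cell. Hence

$$|q_j(p)-\bar q_j(p)|\le3\varepsilon+\max\{e_j(p'),e_j(p'')\}.$$

Each of these witnesses is posted with probability at least $2^{-i}/(2M)\ge\mu(p)\varepsilon/(4M\Gamma)$. Therefore $\mu(p)e_j(p')^2\le4M\Gamma\mathcal E_t/\varepsilon$, and likewise for $p''$. Using $\mu(p)\le\sqrt{\mu(p)}$ and summing over atoms and consumers,

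$$C_0\mu(s)\le\frac\Gamma2+3nC_0\varepsilon+4nC_0\sqrt{M\Gamma\mathcal E_t/\varepsilon}\le\Gamma+3nC_0\varepsilon+8n^2C_0^2M\mathcal E_t/\varepsilon .$$

Insert this into (5), use $F(\mu)+\Gamma=F^\star+\varepsilon$, and apply (4) and Lemma A.7. ∎

## A.5 Assembly

By Lemma A.5, rounds after a false claim contribute $O(n/T)$ to the regret and at most $1/T$ to the excess risk. The sums below run over the other rounds.

*Part (a).* Clipping to true envelopes cannot increase the error, so Lemma A.6 gives $\mathbb E\sum_t\mathcal E_t=\widetilde O(1/\varepsilon)$. Executing $p$ answers a request of scale $b(p)$ with probability $1/2$. Scale $\delta$ has at most $1/\delta$ certifiers, so

$$\mathbb E\sum_t\nu_t(b)\le2\sum_\delta\delta\cdot\delta^{-1}\cdot\widetilde O(\delta^{-2})=\widetilde O(\varepsilon^{-2}).$$

Summing Lemma A.8 gives both bounds before overriding. By Lemma A.3, the overrides add regret $\widetilde O(\varepsilon^{-2}+\sqrt T)$, which is absorbed.

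*Part (b).* At most $\widetilde O(\varepsilon^{-3})$ rounds answer a request, and these have no stockout. In any other round no price has a label, so $0\le q_j^+-q_j\le8\varepsilon$ at all retained prices. Monotonicity of $\beta$ gives $\beta_t\le\alpha$, and Lemmas A.1 and A.2 give regret $\widetilde O(\varepsilon)$ for that round. With Lemma A.3, the total is $\widetilde O(\varepsilon^{-3}+\varepsilon T+\sqrt T)=\widetilde O(T^{3/4})$. ∎

# B PROOF OF THEOREM 2

Below, $\kappa>0$ is a small constant chosen last. Positive constants $c,C$ and those in $O(\cdot)$ may depend on $\alpha$ but not on $\kappa$. Terms $o(\cdot)$ refer to $T\to\infty$ with $\kappa$ fixed.

## B.1 A non-monotone score

For $q\in[0,1)^4$ let $\varphi(q)=\mathbb P(N\ge1)-\frac23\mathbb P(N\ge2)$. Then $|\partial_j\varphi|\le1$ and

$$\partial_j\varphi=\prod_{i\ne j}(1-q_i)\cdot\Big(1-\frac23\sum_{i\ne j}\frac{q_i}{1-q_i}\Big).$$

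Call a probability *high* if it lies in $[0.48,0.51]$ and *low* if it lies in $[0,0.11]$. Suppose each coordinate other than $j$ is high or low. The sum of odds is below $1.29$ if at most one of them is high, and above $1.84$ otherwise. With $c_0=0.01$, therefore,

$$\partial_j\varphi\ge c_0\ \text{ if at most one is high},\qquad\partial_j\varphi\le-c_0\ \text{ otherwise}.\tag{6}$$

Let $q^0=(0.51,0.49,0.11,0.09)$ and $\varphi_0=\varphi(q^0)$. Direct evaluation gives

$$\varphi_0>0.565,\qquad\varphi(0.51,0.11,0.11,0.11)<0.544,\qquad\varphi(0.48,0.48,0.48,0.08)<0.537.\tag{7}$$

On the box $\prod_j[q_j^0-0.01,q_j^0]$, the function $\varphi$ increases in $q_1,q_2$ and decreases in $q_3,q_4$. On this box we also have $\mathbb P(N\ge2)\in[0.32,0.35]$ and $\partial_2\mathbb P(N\ge2)\ge0.4$.

All supply costs are zero. The first supplier has one unit, with holding cost $\gamma_1=\varphi_0/2$. The second has three units, each with holding cost $1$.

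## B.2 The instances

Fix positive integers $m,G,P$ with $mGP=O(T)$. Put $\varepsilon=\kappa/(mG)$ and $\kappa_0=c_0/400$.

**A path on a level set.** A *wall move* lowers $q_1$ by $\kappa_0/m$ and then lowers $q_4$ until $\varphi=\varphi_0$ again. A *probe move* lowers $q_2$ by $\varepsilon$ and then lowers $q_3$ until $\varphi=\varphi_0$ again. Starting from $q^0$, make $m+1$ wall moves. Between wall moves $i$ and $i+1$, make $G$ probe moves, indexed by *sites* $(i,g)$. By (6), the second drop of a move is at most $1/c_0$ times the first. For small $\kappa$ the path therefore exists and stays in the box.

**Placing the drops.** Put

$$w=P+2,\qquad y_i=iGw,\qquad b_{i,g}=y_i+gw,\qquad W=(m+2)Gw .$$

Draw independent variables $Z_{i,g}$, each equal to $0$ with probability $1/2$ and otherwise uniform on $\{1,\dots,P\}$. Define non-increasing step functions $Q_j$ on $\mathbb Z$, starting from $q_j^0$, as follows. A drop at $y$ takes effect from $y$ onwards.

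- For $i\le m$, $Q_4$ makes its drop of wall move $i$ at $y_i$, and $Q_1$ makes its drop of wall move $i+1$ at $y_i+1$. The first drop of $Q_1$ is in effect everywhere.
- For site $(i,g)$, $Q_3$ makes its drop at $b_{i,g}+Z_{i,g}$, and $Q_2$ makes its drop one position later.

Join these functions into one non-increasing sequence:

$$\tilde S(k)=\begin{cases}Q_1(k),&k\le5W,\\Q_2(k-10W),&5W<k\le15W,\\Q_3(k-20W),&15W<k\le25W,\\Q_4(k-31W),&25W<k\le100W,\\0,&k>100W.\end{cases}$$

The noise has mass $\tilde S(k)-\tilde S(k+1)$ at each point $kT^{-3}$. Its remaining mass is at $-0.4$.

**Contexts.** For $g=G,\dots,1$, and within each $g$ for $s=P,\dots,1$, run a *phase* $(g,s)$ of $\ell=\lfloor T/(GP)\rfloor$ rounds. Leftover rounds repeat the last context. In phase $(g,s)$ put $\sigma=gw+s\le W$ and

$$x_j=\tfrac12-\omega_jT^{-3},\qquad\omega=(0,\ 10W+\sigma,\ 20W+\sigma,\ 31W).$$

A price $p$ has *index* $y=\lceil(p-\frac12)T^3\rceil$. If $p>0.1$, then $q_j(p)=\tilde S(y+\omega_j)$. If $p\le0.1$, the purchase probabilities do not depend on $Z$.

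Actions fall into three kinds. An action is *idle* if $y>100W$, in which case nobody buys. It is *peak $i$* if $y=y_i$ and $K=1$. All other actions are *wasteful*. Peak $i$ is *raised* in phase $(g,s)$ if $Z_{i,g}=s$.

**Lemma B.1** (Scores). *Let $L=\Pi-\beta/3$. Idle actions have $L\le0$ and $\beta=0$. Wasteful actions have $L\le-c/m$. Peaks have $\beta\in[0.32,0.35]$. Up to an added term in $[0,O(T^{-2})]$, a peak has $L\in[c_0\varepsilon/2,\varepsilon/2]$ if it is raised and $L=0$ otherwise.*

*Proof.* The idle case is immediate. At any other price, $q_1\ge0.08$ and $p\le\frac12+O(T^{-2})$. Then $K=0$ gives $L\le-0.08/3$. If $K\ge2$, or if $K=1$ and $p\le0.1$, the profit is at most $-0.1$. It remains to treat $K=1$ and $p>0.1$, where

$$L=\tfrac12(\varphi(q)-\varphi_0)+(p-\tfrac12)\,\mathbb P(N\ge1).$$

Every $q_j$ is high or low. If at most one is high, (6) bounds $\varphi$ by the second value in (7). If at least three are high, then $q_4\ge0.08$, and (6) bounds $\varphi$ by the third value in (7).

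If exactly two are high, then $-5W<y+\sigma\le5W$, and so

$$q=\big(Q_1(y),\,Q_2(y+\sigma),\,Q_3(y+\sigma),\,Q_4(y)\big).$$

At $y=y_i$ we have $y+\sigma=b_{i,g}+s$. If $s\ne Z_{i,g}$, then $q$ is the point of the path just before or just after probe move $(i,g)$, so $\varphi=\varphi_0$. If $s=Z_{i,g}$, it is the point just after that move with $q_2$ increased by $\varepsilon$. Then (6) gives the stated range.

At any other $y$, the pair $(q_1,q_4)$ is halfway through a wall move, with only $q_1$ lowered. The pair $(q_2,q_3)$ is within $G$ probe moves of its value at that wall move. Hence $\varphi\le\varphi_0-c_0\kappa_0/m+O(\kappa/m)$, which proves the claim for small $\kappa$. ∎

## B.3 Regret decomposition and information

From now on, expectations also average over $Z$. Let $A$ count the rounds in phases that have a raised peak, $A'$ the plays of raised peaks within phases, and $B$ the wasteful plays.

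The clairvoyant can play the best peak with probability $\alpha/\beta$, using a uniform price of that index. Otherwise it stocks nothing and posts a uniform price in $[0.9,1]$. This lottery has price density at most $T^3$ and earns at least $\alpha/3+\alpha L$. The seller earns its mean score plus $\beta_t/3$. Lemma B.1 therefore gives

$$R_T\ge c\varepsilon\,\mathbb EA-\frac\varepsilon2\,\mathbb EA'+\frac cm\,\mathbb EB+\frac13\,\mathbb E\sum_t(\alpha-\beta_t)-O(GP).\tag{8}$$

For a site $k=(i,g)$, consider the seller's random seed and its history up to the end of phase $(g,s)$. Let $\mathrm{KL}_{k,s}$ be the divergence $\mathrm{KL}(\mathbb P_0\|\mathbb P_s)$ between their laws given $Z_k=0$ and given $Z_k=s$. Let $\overline{\mathrm{KL}}$ be its average over all $mGP$ pairs $(k,s)$.

**Lemma B.2** (Information). *$\overline{\mathrm{KL}}\le C\varepsilon^2\big(\ell/m+\mathbb EB/(mG)\big)$.*

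*Proof.* Fix the other coordinates of $Z$. The two hypotheses change $\tilde S$ only on $10W+[b_k,b_k+w)$ and $20W+[b_k,b_k+w)$. There they change it by $O(\varepsilon)$, at values bounded away from $0$ and $1$. So each round contributes divergence $O(\varepsilon^2)$, and only two kinds of round contribute at all.

The first kind is a wasteful round in which some $y+\omega_j$ lies in these sets. Let $B_k$ count these rounds, so that $\sum_kB_k\le4B$. The second kind is a play of peak $i$ in phase $(g,s)$. Let $N_{k,s}$ count these, so that $\sum_iN_{(i,g),s}\le\ell$. Earlier plays of peak $i$ with the same $g$ occur in phases $s'>s$, where both hypotheses have made both drops.

The chain rule and convexity of the divergence give $\mathrm{KL}_{k,s}\le C\varepsilon^2\,\mathbb E[N_{k,s}+B_k\mid Z_k=0]$. Since $\mathbb P(Z_k=0)=1/2$, this conditional mean is at most twice the unconditional one. Average over $(k,s)$. ∎

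## B.4 Proof of part (a)

Take $m=G=P=\lceil T^{1/7}\rceil$, so that $\varepsilon T\asymp\kappa T^{5/7}$. Since $\mathbb E\beta_t=\mathbb E\,\mathrm{err}_t$, the last two terms of (8) are at least $-o(\varepsilon T)$.

If $\mathbb EB\ge m\varepsilon T/c$, then (8) and $A'\le T$ give $R_T\ge(\frac12-o(1))\varepsilon T$.

Otherwise Lemma B.2 gives $\overline{\mathrm{KL}}=O(\kappa^2T/m^7)=O(\kappa^2)$. By Pinsker's and Jensen's inequalities,

$$\mathbb EA'=\sum_{k,s}\frac{\mathbb E[N_{k,s}\mid Z_k=s]}{2P}\le\sum_{k,s}\frac{2\,\mathbb EN_{k,s}+\ell\sqrt{\mathrm{KL}_{k,s}}}{2P}\le\frac Tm+O(\kappa T).$$

A phase has a raised peak with probability $1-(1-\frac1{2m})^m>0.39$, so $\mathbb EA\ge T/3$. Now (8) gives $R_T\ge(c/3-O(\kappa)-o(1))\varepsilon T$.

For small $\kappa$, both cases give $\Omega(T^{5/7})$ on average over $Z$, and hence for some $Z$. ∎

## B.5 Proof of part (b)

Take

$$m=1,\qquad G=\big\lceil\max\{T^{1/4},\Lambda\sqrt V\}\big\rceil,\qquad P=\lceil T/G^3\rceil,$$

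with a constant $\Lambda>\sqrt{80/(\alpha\kappa)}$. Since $G=O(\Lambda T^{2/7})$, we have $P\to\infty$ and $G^2/4\le\ell\le G^2$. Moreover $V$, $GP$ and $\varepsilon\,\mathbb EA'\le\varepsilon T/(2P)$ are all $o(\varepsilon T)$.

Suppose that $R_T\le\kappa\varepsilon T$ on average over $Z$. Then (8) and $V_T\le V$ give

$$\mathbb EB+\mathbb E\sum_t(\alpha-\beta_t)_+=O(\kappa\varepsilon T).\tag{9}$$

By Lemma B.2, $\overline{\mathrm{KL}}=O(\kappa^2+\kappa^4T/G^4)=O(\kappa^2)$.

Write $Z_g=Z_{1,g}$. Let $\beta_g^0$ be the stockout probability of the peak in the phases $(g,\cdot)$ when $Z_g=0$. It does not depend on the other coordinates of $Z$. Let $a_t$ be the mass that $\mu_t$ puts on the peak. Call a round of phase $(g,s)$ *tight* if $a_t\beta_g^0\ge\alpha-\alpha\varepsilon/5$. Tightness is determined by the seed and the history.

Given $Z_g=0$, we have $\beta_t\le a_t\beta_g^0+\mu_t(\text{wasteful})$. So a round that is not tight has

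$$(\alpha-\beta_t)_++\mu_t(\text{wasteful})\ge\alpha\varepsilon/5 .$$

By (9), the expected fraction of tight rounds in phase $(g,s)$ given $Z_g=0$ is $1-O(\kappa)$ on average over $(g,s)$. By Pinsker's inequality the same holds given $Z_g=s$. For small $\kappa$ this average is at least $1/2$.

Given $Z_g=s$, the peak has stockout probability at least $\beta_g^0+0.4\varepsilon$ in phase $(g,s)$. A tight round has $a_t\ge\alpha$, and hence $\beta_t\ge\alpha+\alpha\varepsilon/5$. On average over $Z$, therefore,

$$V_T\ge GP\cdot\frac1{2P}\cdot\frac\ell2\cdot\frac{\alpha\varepsilon}5\ge\frac{\alpha\kappa G^2}{80}>V,$$

which is a contradiction. Thus some instance has $R_T>\kappa^2T/G=\Omega(\min\{T^{3/4},T/\sqrt V\})$. ∎

# C PROOF OF THEOREM 3

Take $\varepsilon=T^{-1/3}$ and, for the purposes of Lemma A.4, $\rho=T^{-3}$. Let $u=\langle x,\theta^\star\rangle+\mathbb E\xi\in[0,1]$, and let $S$ now denote the survival function of $\xi-\mathbb E\xi$.

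**Mean valuations.** Run one search with target $(\theta^\star,\mathbb E\xi)$ and $\lambda=g=\varepsilon/D$. If some consumer's guess $z$ is unsettled, post a uniform price, so that $\mathbb Eo=u$. Respond $Y=o-z$ if $z\in[0,1]$, $Y=1$ if $z<0$, and $Y=-1$ if $z>1$. These responses are valid because $e^2\ge\lambda(|e|-\lambda)$ and $\lambda\le1$. By Lemma A.4 there are $\widetilde O(\varepsilon^{-2})$ such rounds. With probability $1-T^{-3}$, every other round has guesses with $|\widehat u_j-u_j|\le\varepsilon$.

**Upper estimates.** In the other rounds, assign each observation to the bin $k_j(p)=\lfloor(p-\widehat u_j)/\varepsilon\rfloor$. Only $O(1/\varepsilon)$ bins are ever used. If bin $k$ holds $n_k$ observations, put $r_k=\sqrt{C\log T/\max\{1,n_k\}}$ for a large constant $C$. Let $B_k$ be its empirical mean plus $r_k$, with an empty bin having mean $0$. Reveal the indicators of a round one at a time. Azuma's inequality and a union bound show that, with probability $1-T^{-2}$, at all times

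$$S((k+2)\varepsilon)\le B_k\le S((k-1)\varepsilon)+2r_k.\tag{10}$$

Hence $q_j^+(p):=\min\{1,\min_{k\le k_j(p)-3}B_k\}$ is at least $q_j(p)$.

**Decision.** Call $(p,K)$ admissible if $K=0$ or $c_K\le p$. Dropping units that cost more than the price never lowers profit, and the profit of an admissible pair is non-decreasing in $q$. Choose an admissible pair maximising $\Pi(p,K;q^+(p))$ over $p\in\varepsilon\mathbb Z\cap[0,1]$. Rounding the clairvoyant's price down shows that this maximum is at least the clairvoyant's profit minus $n\varepsilon$.

Put $\mathsf r_i=\sum_jr_{k_j(p)-3i}$. Any two of these sums differ by a factor of at most $T$. So some $i$ with $2\le i\le\log_2T+2$ has $\mathsf r_{i-1}\le2\mathsf r_i$. Post $p'=p-3i\varepsilon$ and stock $K$ units. If $p'<0$, stock nothing instead, since the clairvoyant then earns only $\widetilde O(\varepsilon)$.

**Regret.** Writing $k_j=k_j(p)$, inequality (10) gives

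$$q_j(p')\ge S((k_j-3i+2)\varepsilon)\ge B_{k_j-3(i-1)}-2r_{k_j-3(i-1)}\ge q_j^+(p)-2r_{k_j-3(i-1)} .$$

By admissibility and Lemma A.1, the round's regret is at most $(3i+1)n\varepsilon+4\mathsf r_i$. The radii in $\mathsf r_i$ belong to the bins that receive this round's observations. By Cauchy–Schwarz, their sum over all rounds is $\widetilde O(\sqrt{T/\varepsilon})$. The total regret is $\widetilde O(\varepsilon^{-2}+\varepsilon T+\sqrt{T/\varepsilon})=\widetilde O(T^{2/3})$. ∎
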